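# The Cost of Removing the Convex Hull from Sampling-based Reachability Analysis of Submersions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\epsilon$-RandUP algorithm of Lew, Janson, Bonalli and Pavone estimates the convex hull of a reachable set $f(\mathcal X)\subset\mathbb R^n$. When $f$ is a Lipschitz submersion, it only needs samples on the boundary of the input set $\mathcal X\subset\mathbb R^p$. We determine when the same saving is possible for the reachable set itself.

Let $p\ge2$, let $\mathcal X$ be a ball or a box, and let $f$ range over the submersions whose first $k$ derivatives are bounded by $L$. The worst-case number of samples needed to estimate the convex hull to Hausdorff accuracy $\epsilon$ has order $(L/\epsilon)^{(p-1)/k}$. For the reachable set, we prove that the order is the same if $n=1$ or $n=p$, but is $(L/\epsilon)^{p/k}$ if $1<n<p$. The lower bound holds for adaptive randomized algorithms that also observe derivatives. For $1<n<p$, no finite number of boundary samples brings the worst-case error below a positive constant.

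The proof hides a compact fiber, built from a Hopf link, in a small ball. All other changes to the map are confined to an arbitrarily thin slab while its derivatives stay bounded. The hard maps are ill-conditioned, and we show that this is unavoidable for $k=1$.

**Keywords:** reachability analysis, sample complexity, submersions, topological degree, h-principle.

## 1 Introduction

Forward reachability analysis asks for the set $\mathcal Y=f(\mathcal X)$ of outputs that a map $f:\mathbb R^p\to\mathbb R^n$ produces from a compact input set $\mathcal X$. Sampling-based methods treat $f$ as a black box. Their cost is exponential in the dimension of the set being sampled, so it matters whether this set is $\mathcal X$ or only its boundary.

Lew et al. (2022) analyze $\epsilon$-RandUP, which returns the padded convex hull of sampled outputs. Their finite-sample bound involves the covering number of $\partial\mathcal X$. It requires $f$ to be Lipschitz with $\partial\mathcal Y\subseteq f(\partial\mathcal X)$, an inclusion that holds for every submersion. The analogous bound for a union of balls involves the covering number of $\mathcal X$, from which they infer that the convex hull uses samples more efficiently.

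This compares two upper bounds. It leaves open whether a better algorithm could keep the boundary rate without convexifying. The usual lower-bound argument does not settle the question: a bump that pushes an interior output beyond all the others creates a critical point, and a submersion has none.

The answer depends on the dimensions. For a ball or a box, and submersions with $k$ derivatives bounded by $L$, we obtain the following optimal orders.

| Set to be estimated | $n=1$ | $1<n<p$ | $n=p$ |
|---|---|---|---|
| convex hull of $\mathcal Y$ | $(L/\epsilon)^{(p-1)/k}$ | $(L/\epsilon)^{(p-1)/k}$ | $(L/\epsilon)^{(p-1)/k}$ |
| $\mathcal Y$ | $(L/\epsilon)^{(p-1)/k}$ | $(L/\epsilon)^{p/k}$ | $(L/\epsilon)^{(p-1)/k}$ |

Our contributions are as follows.

1. We show how far the guarantee of $\epsilon$-RandUP improves at no extra sampling cost. The convex hull can be replaced by filling in holes. For submersions with $n=p$, the holes can be recovered too. These arguments are short and use classical tools.
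2. Our main result is that holes cannot be recovered at this cost when $1<n<p$. Deciding whether one given point is reachable or lies $\epsilon$-far from $\mathcal Y$ already takes order $(L/\epsilon)^{p/k}$ samples. A grid over all of $\mathcal X$ achieves this order without any submersion hypothesis.

## 2 Related work

Unions of balls (Devroye and Wise, 1980) and convex hulls (Dümbgen and Walther, 1996) are classical set estimators. For convex hulls of reachable sets, Lew et al. (2022) obtain an error linear in the mesh of the boundary sample. Lew et al. (2023) obtain a quadratic error when $\partial\mathcal X$ is smooth and $f$ is a submersion with Lipschitz derivative. Neither bound depends on the smallest singular value of $\mathrm df$. Our hard maps for $k=1$ and $k=2$ satisfy the hypotheses on $f$ of these two papers, respectively.

The closest lower bounds are those of Liu et al. (2026a,b), who show that estimating the reachable set of a flow in $\mathbb R^n$ takes order $\epsilon^{-n}$ samples. Their estimators see only independent endpoints, and adaptive sampling is outside their model. Here the algorithm knows $\mathcal X$ and chooses its inputs. Flow maps have $n=p$, so in our model their exponent is $n-1$, and a different obstruction is needed.

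Set-boundary methods propagate only $\partial\mathcal X$ through homeomorphisms (Xue et al., 2017) or open maps (Liang et al., 2023), under a topological assumption on the safe set. Section 4 is a sampled version of this idea. The interpolation and indistinguishability arguments that we use are standard in information-based complexity (Novak, 1988).

Submersions $\mathbb R^3\to\mathbb R^2$ with a closed curve in a fiber go back to Costa et al. (1988). Following work of Watanabe and of Miyoshi, Hector and Peralta-Salas (2012) characterize the links that form a whole fiber, and show that a single knot never does. We borrow their method of prescribing a map near the fiber and extending it by the h-principle. That method gives no control on derivatives. The new step here is to insert such a fiber into a given background map by a modification that is hard to detect and obeys uniform derivative bounds.

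## 3 Problem definition

We write $B(x,r)$ for a closed Euclidean ball, $\mathrm H(A)$ for the convex hull, $\oplus$ for the Minkowski sum, and $d_H$ for the Hausdorff distance. The covering number $D(A,r)$ is the least number of balls of radius $r$, centered in $A$, that cover $A$. For compact $A$, let $\mathrm{Fill}(A)$ be the union of $A$ with the bounded components of its complement. Then $A\subseteq\mathrm{Fill}(A)\subseteq\mathrm H(A)$.

Let $\mathcal X\subset\mathbb R^p$ be a known nonempty compact set, let $1\le n\le p$, and let $\mathcal Y=f(\mathcal X)$. Fix an integer $k\ge1$ and a constant $L>0$.

**Assumption 1.** The map $f:\mathbb R^p\to\mathbb R^n$ is $C^k$ and is a submersion, meaning that $\mathrm df(x)$ is surjective for every $x$. Moreover, $\|\mathrm d^if(x)\|\le L$ for all $x$ and $1\le i\le k$.

We denote this class by $\mathcal F_k(L)$. Its members are $L$-Lipschitz and open, so they satisfy $\partial\mathcal Y\subseteq f(\partial\mathcal X)$.

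An algorithm with $M$ samples chooses inputs $x_1,\dots,x_M$, possibly adaptively and at random. It observes $y_i=f(x_i)$ and returns a nonempty compact set $\hat{\mathcal Y}$. Let $M_{\rm set}(\epsilon)$ be the least $M$ for which some algorithm satisfies
$$\mathbb P\big(d_H(\hat{\mathcal Y},\mathcal Y)\le\epsilon\big)\ge 2/3\qquad\text{for every }f\in\mathcal F_k(L).$$
Define $M_{\rm hull}(\epsilon)$ in the same way, with $\mathrm H(\mathcal Y)$ in place of $\mathcal Y$. We count samples, not computation. Our lower bounds still hold if the algorithm may sample outside $\mathcal X$ and observes all derivatives of $f$ at each $x_i$.

## 4 Analysis of boundary sampling

We first keep the sampling scheme of $\epsilon$-RandUP and change only its last step. The following is the sampling hypothesis of Lew et al. (2022, Assumption 3).

**Assumption 2.** The inputs are independent with law $\mathbb P_{\mathcal X}$ on $\mathcal X$, and $\mathbb P_{\mathcal X}(B(x,\epsilon/(2L)))\ge\Lambda>0$ for all $x\in\partial\mathcal X$.

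Let $Y_\epsilon=\bigcup_{i=1}^M B(y_i,\epsilon)$, so that $\epsilon$-RandUP returns $\mathrm H(Y_\epsilon)$. When $n=p$, take any $L$-Lipschitz map $\tilde f$ with $\tilde f(x_i)=y_i$ for all $i$, and use the Brouwer degree to define
$$\hat{\mathcal Y}_{\deg}=Y_\epsilon\cup\{y\notin\tilde f(\partial\mathcal X):\deg(\tilde f,\operatorname{Int}\mathcal X,y)\ne0\}.$$

**Theorem 1 (Non-convex estimates from boundary samples).** *Let $f$ be $L$-Lipschitz and set $\delta_M=D(\partial\mathcal X,\epsilon/(2L))(1-\Lambda)^M$. Under Assumption 2, the following hold with probability at least $1-\delta_M$.*

*(a) If $\partial\mathcal Y\subseteq f(\partial\mathcal X)$, then $\mathcal Y\subseteq\mathrm{Fill}(Y_\epsilon)\subseteq\mathrm{Fill}(\mathcal Y\oplus B(0,\epsilon))$.*

*(b) If $n=p$ and $f$ is a $C^1$ submersion, then $\mathcal Y\subseteq\hat{\mathcal Y}_{\deg}\subseteq\mathcal Y\oplus B(0,\epsilon)$.*

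*Proof.* See Appendix B.1. ∎

The failure probability is that of Lew et al. (2022, Theorem 2). Boundary samples therefore capture concavities as cheaply as the convex hull. It remains to decide which regions enclosed by $Y_\epsilon$ are reachable. The degree does this when $n=p$.

## 5 Lower-bound analysis

### 5.1 A lower bound for general input sets

When $1<n<p$, the reachability of an enclosed region can depend on one small ball of inputs.

**Theorem 2 (Hidden fibers).** *Let $1<n<p$ and $k\ge1$. There is a constant $c=c(p,n,k)>0$ with the following property. Let $L>0$, and let $B_1,\dots,B_J\subset\mathbb R^p$ be closed balls of radius $\tau\in(0,1]$, not necessarily distinct. Then there are pairwise disjoint closed slabs $S_1,\dots,S_J$, which can be taken arbitrarily thin, and $C^\infty$ maps $f_0,\dots,f_J\in\mathcal F_k(L)$ such that:*

*(i) $\|f_0(x)\|\ge cL\tau^k$ for all $x\in\mathbb R^p$;*

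*(ii) $0\in f_j(B_j)$ for every $j\ge1$;*

*(iii) $f_j=f_0$ outside $B_j\cup S_j$ for every $j\ge1$.*

*Proof.* See Appendix B.2. We insert a compact fiber in $B_j$ and push the resulting critical points to infinity along $S_j$. This step gives no derivative bounds. We arrange that the uncontrolled variation is erased by one fixed smooth map of the output space. Composing with a nearby local diffeomorphism then restores the bounds and preserves the rank. ∎

**Corollary 1 (Interior samples are necessary).** *Let $1<n<p$, and let $\mathcal X$ have nonempty interior.*

*(a) There is $c'=c'(\mathcal X,n,k)>0$ such that the following holds for sufficiently small $\epsilon/L$. An algorithm that distinguishes $0\in\mathcal Y$ from $\operatorname{dist}(0,\mathcal Y)\ge3\epsilon$ on $\mathcal F_k(L)$, with probability at least $2/3$, needs at least $c'(L/\epsilon)^{p/k}$ samples. In particular, $M_{\rm set}(\epsilon)\ge c'(L/\epsilon)^{p/k}$.*

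*(b) Suppose $\operatorname{Int}\mathcal X$ contains a closed ball of radius $\tau\le1$. For every $M$ and every algorithm that takes its $M$ samples on $\partial\mathcal X$, some $f\in\mathcal F_k(L)$ gives $d_H(\hat{\mathcal Y},\mathcal Y)\ge cL\tau^k/2$ with probability at least $2/5$.*

*Proof.* See Appendix B.3. ∎

### 5.2 Exact orders for balls and boxes

**Theorem 3 (Sample complexity).** *Let $p\ge2$, and let $\mathcal X\subset\mathbb R^p$ be a ball or a box with nonempty interior. Under Assumption 1, for sufficiently small $\epsilon/L$,*
$$M_{\rm hull}(\epsilon)\asymp(L/\epsilon)^{(p-1)/k},\qquad
M_{\rm set}(\epsilon)\asymp\begin{cases}(L/\epsilon)^{(p-1)/k}&\text{if }n\in\{1,p\},\\ (L/\epsilon)^{p/k}&\text{if }1<n<p.\end{cases}$$
*The implied constants depend only on $\mathcal X$, $n$ and $k$. Deterministic non-adaptive algorithms attain the upper bounds.*

*Proof.* See Appendix B.4. ∎

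### 5.3 Insights: which problems are hard

Two additional hypotheses each restore the boundary rate.

**Proposition 1.** *Let $f\in\mathcal F_1(L)$ and $n<p$.*

*(a) If no fiber of $f$ has a compact component, then $\mathcal Y=f(\partial\mathcal X)$. This is the case if the first $n$ columns of $\mathrm df$ are linearly independent everywhere.*

*(b) Let $\mathcal X$ be a ball or a box, and let $\epsilon\le L$. Suppose the $n$-th singular value of $\mathrm df$ is at least a known $\ell>0$ on $\mathcal X$. Then $O\big((L/\ell)(L/\epsilon)^{p-1}\big)$ samples in $\mathcal X$ yield an estimate with $\mathcal Y\subseteq\hat{\mathcal Y}\subseteq\mathcal Y\oplus B(0,\epsilon)$.*

*Proof.* See Appendix B.5. ∎

- **Compact fibers are the obstruction.** By part (a), the lower bound does not apply to flow maps whose inputs are the full initial state together with parameters.
- **Poor conditioning is necessary.** By part (b), a class that needs order $(L/\epsilon)^p$ samples for $k=1$ must contain maps with singular values of size $O(\epsilon)$. Convex hull estimation is insensitive to this conditioning.
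- **Smoothness does not close the gap.** For $1<n<p$ and every fixed $k$, removing the convex hull costs a factor of order $(L/\epsilon)^{1/k}$.

## 6 Application to safety verification

Let $\mathcal X$ be a ball or a box and let $1<n<p$. A verifier for $\mathcal F_k(L)$ must accept when $\mathcal Y\oplus B(0,\epsilon)$ lies in a given safe set, and reject when $\mathcal Y$ does not lie in it.

If the safe set is convex, it suffices to estimate $\mathrm H(\mathcal Y)$ within $\epsilon/2$, pad by $\epsilon/2$ and test inclusion. This takes $O((L/\epsilon)^{(p-1)/k})$ samples. If the safe set is the complement of the single obstacle $B(0,\epsilon)$, Corollary 1(a) forces $\Omega((L/\epsilon)^{p/k})$ samples. A boundary-based verifier can remain sound for such an obstacle, but it must then reject some systems that are safe with margin $\epsilon$.

## 7 Conclusion

For submersions with bounded derivatives on a ball or a box, the boundary rate of $\epsilon$-RandUP extends to the reachable set exactly when $n=1$ or $n=p$. In the other cases, resolving holes costs as much as sampling the whole input set. We have not determined whether the factor $L/\ell$ in Proposition 1(b) is optimal, or how the constant in Theorem 2 depends on the dimensions.

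## Appendix A: Topological tools

### A.1 Degree

The Brouwer degree $\deg(f,\operatorname{Int}\mathcal X,y)$ is unchanged by homotopies that avoid $y$ on $\partial\mathcal X$. At a regular value, it is the sum of the signs of $\det\mathrm df$ over the preimages (Deimling, 1985, Chapter 1). For a submersion $f:\mathbb R^p\to\mathbb R^p$, all these signs agree. Hence, for $y\notin f(\partial\mathcal X)$,
$$y\in f(\mathcal X)\iff\deg(f,\operatorname{Int}\mathcal X,y)\ne0.\tag{1}$$

### A.2 Extension of submersions

We use the following case of the relative Phillips–Gromov h-principle. See Phillips (1967) and, for the relative form, Hector and Peralta-Salas (2012, Theorem 2.3.2 of the arXiv version). Let $\mathcal E$ be the space of surjective linear maps $\mathbb R^3\to\mathbb R^2$.

**Theorem A.** *Let $V\subseteq\mathbb R^3$ be open. Let $U\subset V$ be a three-dimensional submanifold with smooth boundary, closed in $V$, such that $V\setminus\operatorname{Int}U$ has no compact component. Let $\mathcal O\subseteq\mathbb R^2$ be open and diffeomorphic to $\mathbb R^2$. If $\varphi:U\to\mathcal O$ is a smooth submersion and $\mathrm d\varphi:U\to\mathcal E$ extends continuously to $V$, then $\varphi$ extends to a smooth submersion $V\to\mathcal O$.*

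The cited theorem starts from a fiberwise surjective bundle map that extends $\mathrm d\varphi$. Its base map $V\to\mathcal O\cong\mathbb R^2$ is supplied here by the Tietze extension theorem.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Take a minimal $\epsilon/(2L)$-cover of $\partial\mathcal X$. By a union bound, each of its balls contains a sample with probability at least $1-\delta_M$. On this event, every $x\in\partial\mathcal X$ is within $\epsilon/L$ of some $x_i$. Therefore
$$f(\partial\mathcal X)\subseteq Y_\epsilon\subseteq\mathcal Y\oplus B(0,\epsilon).$$

(a) An unbounded component of the complement of $Y_\epsilon$ misses $\partial\mathcal Y$ and contains points outside $\mathcal Y$. It is connected, so it misses $\mathcal Y$. This gives the first inclusion. The second follows because $\mathrm{Fill}$ is monotone.

(b) For $x\in\partial\mathcal X$, the points $f(x)$ and $\tilde f(x)$ lie in a common ball $B(y_i,\epsilon)$. The linear homotopy from $f$ to $\tilde f$ thus maps $\partial\mathcal X$ into $Y_\epsilon$, and the two degrees agree at every $y\notin Y_\epsilon$. By (1), $\hat{\mathcal Y}_{\deg}=Y_\epsilon\cup\mathcal Y$. ∎

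### B.2 Proof of Theorem 2

We first define the maps that erase uncontrolled variation. Fix a smooth $\chi:\mathbb R^{n-1}\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. Fix a smooth nondecreasing $\sigma:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\eta\ge0$ and $(y',y_n)\in\mathbb R^{n-1}\times\mathbb R$, set
$$\Phi_\eta(y',y_n)=\big(\chi(y')\sigma(y_n)+\eta e^{y_n}\big)\,(y',1).$$
If $\eta>0$, the scalar factor is positive and has positive derivative in $y_n$. Hence $\Phi_\eta$ is a local diffeomorphism.

Let $P=\{\|y'\|<1,\ 0<y_n<1\}$ and $y^\circ=(0,1/2)$. Then
$$\Phi_0(\mathbb R^n\setminus P)\subseteq Z:=\{\chi(y')(y',1):\|y'\|\le1\},\qquad d_0:=\operatorname{dist}(y^\circ,Z)>0.\tag{2}$$
Indeed, $Z$ is compact, and $\chi(y')(y',1)=y^\circ$ would force $y'=0$ and $\chi(0)=1/2$.

Put $\rho_0(r)=1+e^r$ and $\mathcal O=\mathbb R^2\setminus([-1,1]\times[0,\infty))$. The set $\mathcal O$ is a simply connected planar domain, so it is diffeomorphic to $\mathbb R^2$. We write inputs as $w=(v,r,z)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R^{p-n}$ and set $G_0(w)=(v,\rho_0(r))$.

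The proof uses three lemmas. The objects they provide depend only on $p$ and $n$.

**Lemma 1 (Three-dimensional model).** *There are $a>3$ and a smooth submersion $g=(g_1,g_2):\mathbb R^3\to\mathbb R^2$, in coordinates $(u,r,t)$, such that:*

*(a) $g=(u,\rho_0(r))$ outside $Q=[-a,a]^2\times[-a,\infty)$;*

*(b) for $t\ge a$, we have $g_1=u$ and $g_2>1$ if $|u|\le1$, and $g\in\mathcal O$ if $|u|>1$;*

*(c) $g([-a,a]^3)\supseteq\{0\}\times[0,1]$.*

**Lemma 2 (Model for $1<n<p$).** *There are $b>1$ and a smooth submersion $G:\mathbb R^p\to\mathbb R^n$ such that, with $K=\{\|v\|\le b,\ |r|\le b,\ \|z\|\le b\}$:*

*(a) $G=G_0$ outside $\{\|v\|\le b,\ |r|\le b\}$;*

*(b) $\Delta:=\Phi_0\circ G-\Phi_0\circ G_0$ vanishes outside $K$;*

*(c) $G(K)\supseteq\{0\}\times[0,1]$.*

**Lemma 3 (Background map).** *There are a full-rank lattice $\Gamma\subset\mathbb R^{n-1}$, a number $\theta\in(0,1)$ and a smooth submersion $h_0:\mathbb R^p\to\mathbb R^n\setminus P$ such that $h_0$ and each of its derivatives are bounded, and*
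$$h_0(v,r,z)=(v-\gamma,\ 2+\theta\tanh r)\qquad\text{whenever }\gamma\in\Gamma\text{ and }\|v-\gamma\|\le3b.$$

**Proof of Lemma 1.** We prescribe $g$ near a surface and outside $Q$, and then apply Theorem A.

*Step 1: a twisted surface.* Let $\mathrm{Rot}_i(\alpha)$ be the rotation by $\alpha$ about the basis vector $e_i$. The formula
$$(\mu,\alpha)\mapsto\mathrm{Rot}_3(\alpha)\big(3e_1+\mu\,\mathrm{Rot}_2(\alpha)e_1\big),\qquad|\mu|\le1,\quad\alpha\in\mathbb R/2\pi\mathbb Z,$$
parametrizes an embedded band with one full twist. Its two boundary circles form a Hopf link.

Consider the frame formed by $\partial_\mu$, $\partial_\alpha$ and a normal vector. Along $\mu=0$ it equals $\mathrm{Rot}_3(\alpha)\mathrm{Rot}_2(\alpha)$, up to scaling of the columns. Each factor generates $\pi_1(SO(3))=\mathbb Z/2$, so the product is a contractible loop. By continuity in $\mu$, the frame along each boundary circle is a contractible loop of invertible matrices.

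Translate the band into $\{u>0\}$ and join its interior to the plane $\{u=0\}$ by a thin tube. The resulting smooth surface $\Sigma$ is orientable and coincides with that plane outside a compact set. It is diffeomorphic to a plane with two open discs removed.

Let $\nu$ be the unit normal of $\Sigma$ that equals $\partial_u$ far away. Choose a smooth positive function $\omega$ on $\Sigma$ that is sufficiently small on a large compact set and equals $1$ far away. Then
$$e(u,s)=s+u\,\omega(s)\nu(s)$$
embeds $[-2,2]\times\Sigma$ in $\mathbb R^3$. Call its image $E$.

*Step 2: a function without critical points.* Choose a Morse function $\tilde\rho$ on $\Sigma$ with three properties:

- On a thin collar of each boundary circle, it is affine in $\mu$ and increases inward from $-1$ to $1$.
- It exceeds $1$ on the complement $\Sigma_+$ of the two closed collars.
- It equals $\rho_0(r)$ outside a compact set.

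It has finitely many critical points, all in the connected surface $\Sigma_+$. Join them to infinity by disjoint properly embedded rays in $\Sigma_+$ that eventually run in the positive $t$-direction. There is a diffeomorphism $\psi$ from $\Sigma$ onto the complement of the rays that is the identity outside thin neighborhoods of them in $\Sigma_+$. (This standard device also appears in Hector and Peralta-Salas, 2012, proof of Theorem 2.2.4.)

The function $\rho=\tilde\rho\circ\psi$ has no critical points. It agrees with $\tilde\rho$ on the collars and exceeds $1$ on $\Sigma_+$. It equals $\rho_0(r)$ outside a compact set and finitely many half-strips in the positive $t$-direction.

Choose $a>3$ so large that the following hold:

- The cube $(-a,a)^3$ contains the thickened band and tube, and all points at which $e$ differs from $e(u,(0,r,t))=(u,r,t)$. Outside this cube, $E$ coincides with $\{|u|\le2\}$.
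- The identity $\rho=\rho_0(r)$ holds on a neighborhood in $\Sigma$ of $\Sigma\setminus\operatorname{Int}Q$.

On $F=E\cup(\mathbb R^3\setminus\operatorname{Int}Q)$, define
$$\varphi(e(u,s))=(u,\rho(s))\ \text{ on }E,\qquad\varphi(u,r,t)=(u,\rho_0(r))\ \text{ outside }\operatorname{Int}Q.$$
The two formulas agree on the overlap and extend to a submersion near $F$.

We have $\varphi(\partial F)\subset\mathcal O$, because at each point of $\partial F$ either $|\varphi_1|\ge2$ or $\varphi_2=-1$. Thicken $F$ slightly to a closed neighborhood $U$ with smooth boundary, such that $U$ deformation retracts onto $F$ and $\varphi(U\setminus F)\subset\mathcal O$.

*Step 3: extending the differential.* Both $\mathbb R^3\setminus\operatorname{Int}Q$ and its intersection with $E$ are contractible. Hence the inclusions $\Sigma\subset E\subset F\subset U$ are homotopy equivalences. So $U$ is homotopy equivalent to a wedge of two circles, which are freely homotopic to the two components of $\partial\Sigma$.

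Along each component of $\partial\Sigma$, the map $\mathrm d\varphi$ sends the frame $(\partial_\mu,\partial_\alpha,\omega\nu)$ to constant vectors. By Step 1, $\mathrm d\varphi$ restricts to a contractible loop in $\mathcal E$ on each of them. It follows that $\mathrm d\varphi:U\to\mathcal E$ is null-homotopic. By the homotopy extension property, it extends continuously to $\mathbb R^3$.

*Step 4: extending the map.* The points of $U$ whose value lies outside $\mathcal O$ form the set
$$N=e([-1,1]\times\{\rho\ge0\}).$$
This set is closed in $\mathbb R^3$ and contained in $\operatorname{Int}U$.

The set $\mathbb R^3\setminus\operatorname{Int}U$ has no compact component. Indeed, the boundary of such a component would be a cycle in $U$ enclosing a point outside $U$. It would thus be nonzero in $H_2(U;\mathbb Z/2)$, and this group vanishes by Step 3.

Apply Theorem A with $V=\mathbb R^3\setminus N$ and the submanifold $U\setminus N$. It gives a submersion $V\to\mathcal O$ that agrees with $\varphi$ on $U\setminus N$. Together with $\varphi$ on $U$, this defines a smooth submersion $g$ on $\mathbb R^3$.

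Property (a) holds by construction, and (c) follows from the values of $\rho$ on the collars. For (b), let $t\ge a$. If $|u|\le1$, the point equals $e(u,s)$ with $s\in\Sigma_+$, so $g_1=u$ and $g_2>1$. If $|u|>1$, the point is not in $N$, so $g\in\mathcal O$. ∎

**Proof of Lemma 2.** Write $v=(u,\bar v)\in\mathbb R\times\mathbb R^{n-2}$. Choose a smooth $T\ge0$ on $\{\|\bar v\|<2\}$ that vanishes for $\|\bar v\|\le1$ and tends to infinity as $\|\bar v\|\to2$. If $n=2$, omit $\bar v$ and take $T=0$. For $\|\bar v\|<2$, set
$$t=\|z\|-a-1-T(\bar v),\qquad G(w)=\big(g_1(u,r,t),\ \bar v,\ g_2(u,r,t)\big).$$
For $\|\bar v\|\ge2$, set $G=G_0$.

Wherever $t<-a$, we have $G=G_0$. So $G=G_0$ near every point with $z=0$ or $\|\bar v\|\ge2$. At all other points, $w\mapsto(u,r,t,\bar v)$ is a smooth submersion. Thus $G$ is a smooth submersion everywhere.

Take $b=2a+1$. Property (a) follows from Lemma 1(a). Property (c) follows from Lemma 1(c) by taking $\bar v=0$ and $1\le\|z\|\le b$.

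For (b), it remains to consider $\|z\|>b$. Note that $\Phi_0\circ G_0=\chi(v)(v,1)$. If $\|\bar v\|\ge1$, both terms of $\Delta$ vanish. Otherwise $t>a$, and Lemma 1(b) leaves two cases:

- If $|u|\le1$, then $G=(v,g_2)$ with $g_2>1$, so the two terms agree.
- If $|u|>1$, then $|g_1|>1$ or $g_2<0$, so both terms vanish. ∎

**Proof of Lemma 3.** The $(n-1)$-torus embeds in $\mathbb R^n$. Let $\iota_0:\mathbb R^{n-1}\to\mathbb R^n$ be a periodic parametrization of such an embedding. After affine changes of coordinates, $\iota_0(v)=(v,0)+O(\|v\|^2)$. Cutting off the remainder in small neighborhoods of the lattice points is a $C^1$-small change, so the torus stays embedded. We may therefore assume that $\iota_0(v)=(v,0)$ near $0$.

For large $m$, the map $\iota(v)=m\,\iota_0(v/m)+2e_n$ equals $(v,2)$ on $\|v\|\le3b$, and its image is disjoint from $\overline P$. Let $\Gamma$ be its period lattice. Let $\mathbf n(v)$ be its unit normal, chosen to equal $e_n$ on the flat piece. For small $\theta$, the map
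$$h_0(v,r,z)=\iota(v)+\theta\tanh(r)\,\mathbf n(v)$$
has all the stated properties. ∎

**Proof of Theorem 2.** Choose $C_0\ge1$ such that every ball of radius $C_0$ contains a translate of $2K$ by a point of $\Gamma\times\mathbb R^{p-n+1}$. Put $\lambda=\tau/C_0$. For each $j$, choose $w_j=(\gamma_j,r_j,z_j)$ with $\gamma_j\in\Gamma$ and $w_j+2K\subseteq B_j/\lambda$. Choose $R\ge1$ so that all the balls $B_j/\lambda$ lie in $(-R,R)^p$. We first work on the cube $\Omega=[-2R,2R]^p$.

*Step 1: inserting the model.* Choose pairwise disjoint closed intervals $I_j\subset(r_j-1,r_j+1)$, of positive length but as short as desired. Choose increasing diffeomorphisms $\xi_j$ and $\kappa_j$ of $\mathbb R$ such that
$$\xi_j(I_j)=[-b,b],\qquad\xi_j(r)=r-r_j\ \text{ for }|r-r_j|\ge2b,$$
$$\kappa_j=\mathrm{id}\ \text{ on }(-\infty,1],\qquad\kappa_j(\rho_0(\xi_j(r)))=2+\theta\tanh r\ \text{ for }|r|\le2R.$$
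The map $\kappa_j$ exists because $\rho_0\circ\xi_j$ and $2+\theta\tanh$ both have positive derivative and send $[-2R,2R]$ to compact subintervals of $(1,\infty)$.

Fix a smooth $\beta(v,z)\in[0,1]$ that equals $1$ when $\|v\|,\|z\|\le b$ and is supported in $\{\|v\|,\|z\|\le2b\}$. With $\beta_j=\beta(v-\gamma_j,z-z_j)$, define
$$\Theta_j(w)=\big(v-\gamma_j,\ \ \beta_j\cdot(r-r_j)+(1-\beta_j)\,\xi_j(r),\ \ z-z_j\big).$$
The middle coordinate has positive derivative in $r$, so $\Theta_j$ is a local diffeomorphism. On $\Omega$, set
$$h_j=\begin{cases}(\mathrm{id}\times\kappa_j)\circ G\circ\Theta_j&\text{if }\|v-\gamma_j\|\le3b,\\ h_0&\text{otherwise.}\end{cases}$$
We claim that
$$h_j=h_0\quad\text{outside}\quad(w_j+2K)\cup\{\|v-\gamma_j\|\le b,\ r\in I_j\}.\tag{3}$$
At a point outside this union, the middle coordinate of $\Theta_j$ is $\xi_j(r)$. Moreover, $\|v-\gamma_j\|>b$ or $|\xi_j(r)|>b$. Lemma 2(a) gives $G\circ\Theta_j=G_0\circ\Theta_j$, and the choice of $\kappa_j$ gives (3).

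In particular, the two formulas for $h_j$ agree when $2b<\|v-\gamma_j\|\le3b$. So $h_j$ is a smooth submersion. Since $\Theta_j(w)=w-w_j$ on $w_j+K$, Lemma 2(c) gives
$$h_j(w_j+K)\supseteq\{0\}\times[0,1].\tag{4}$$

*Step 2: erasing the slab.* The derivatives of $h_j$ may be very large. However,
$$\Phi_0(h_j(w))=\Phi_0(h_0(w))+\Delta(w-w_j)\qquad\text{for }w\in\Omega.\tag{5}$$
This is immediate if $\|v-\gamma_j\|>3b$. Otherwise it follows from three identities:

- $\Phi_0\circ(\mathrm{id}\times\kappa_j)=\Phi_0$, because $\sigma\circ\kappa_j=\sigma$.
- $\Phi_0(G_0(\Theta_j(w)))=\chi(v-\gamma_j)(v-\gamma_j,1)=\Phi_0(h_0(w))$.
- $\Delta(\Theta_j(w))=\Delta(w-w_j)$. If $\|v-\gamma_j\|\le b$ and $\|z-z_j\|\le b$, the arguments are equal. If not, both sides vanish by Lemma 2(b).

The map $\Delta$ is smooth with compact support, and $h_0$ is bounded with bounded derivatives. By (5), the $C^k(\Omega)$ norms of the maps $\Phi_0\circ h_j$, $0\le j\le J$, are bounded by a constant that depends only on $p,n,k$.

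*Step 3: restoring the rank.* There are finitely many $h_j$, and $\Omega$ is compact. We can therefore choose one $\eta\in(0,1/2)$ such that
$$\|\Phi_\eta\circ h_j-\Phi_0\circ h_j\|_{C^k(\Omega)}\le\min(1,d_0/2)\qquad\text{for }0\le j\le J.$$
Each $\Phi_\eta\circ h_j$ is a submersion. By (2) and Lemma 3, $\|\Phi_\eta\circ h_0-y^\circ\|\ge d_0/2$ on $\Omega$.

The map $\Phi_\eta$ sends $\{0\}\times[0,1]$ onto a segment containing $\{0\}\times[\eta,1]$. By (4), $\Phi_\eta\circ h_j$ therefore takes the value $y^\circ$ in $w_j+K$ for every $j\ge1$.

*Step 4: rescaling.* Fix a diffeomorphism $\zeta:\mathbb R\to(-2,2)$ that has bounded derivatives and is the identity on $[-1,1]$. Let $\zeta_R$ apply $R\,\zeta(\cdot/R)$ to each coordinate. The first $k$ derivatives of $\Phi_\eta\circ h_j\circ\zeta_R$ are bounded on $\mathbb R^p$ by some $C_1=C_1(p,n,k)$. Define
$$f_j(x)=\frac{L\lambda^k}{C_1}\Big((\Phi_\eta\circ h_j\circ\zeta_R)(x/\lambda)-y^\circ\Big),$$
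and let $S_j$ be the slab of points whose $n$-th coordinate lies in $\lambda I_j$.

Each $f_j$ is a smooth submersion with $\|\mathrm d^if_j\|\le L\lambda^{k-i}\le L$ for $1\le i\le k$. Step 3 gives (ii), and gives (i) with $c=d_0/(2C_1C_0^k)$. Finally, $\zeta_R$ acts injectively on each coordinate and fixes $[-R,R]$, so (3) gives (iii). ∎

### B.3 Proof of Corollary 1

**Lemma 4.** *Suppose $f_j=f_0$ outside a closed set $A_j$ for $1\le j\le J$, and every input that the algorithm may sample lies in at most $m$ of these sets. If the algorithm takes $M$ samples, then for some $j$ its output distributions under $f_0$ and $f_j$ are within $mM/J$ in total variation.*

*Proof.* Run the algorithm on $f_0$. Its samples meet at most $mM$ of the sets, so some $A_j$ is met with probability at most $mM/J$. When $A_j$ is not met, the run on $f_j$ with the same random seed is identical. ∎

For part (a), take $\tau=(3\epsilon/(cL))^{1/k}$. When $\epsilon/L$ is small, $\mathcal X$ contains $J\gtrsim\tau^{-p}$ disjoint balls of radius $\tau$. Apply Theorem 2 to them, with $A_j=B_j\cup S_j$. Every point lies in at most two of these sets. The algorithm must distinguish $f_0$ from each $f_j$, so Lemma 4 gives $2M/J\ge1/3$. An $\epsilon$-accurate estimate of $\mathcal Y$ distinguishes the two cases, which gives the bound on $M_{\rm set}$.

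For part (b), apply Theorem 2 to $J=5M$ copies of the given ball. A boundary point lies in at most one $A_j$, so some $j$ has total variation at most $1/5$. Since $d_H(f_0(\mathcal X),f_j(\mathcal X))\ge cL\tau^k$, no output has error less than $cL\tau^k/2$ for both maps. The two probabilities of achieving such an error thus sum to at most $6/5$, and one of them is at most $3/5$. ∎

### B.4 Proof of Theorem 3

**Lemma 5.** *Let $\mathcal X$ be connected, and let $f,\tilde f$ be submersions with $\|f-\tilde f\|\le\epsilon$ on $\partial\mathcal X$. Then $d_H(\mathrm H(f(\mathcal X)),\mathrm H(\tilde f(\mathcal X)))\le\epsilon$. If $n\in\{1,p\}$, then also $d_H(f(\mathcal X),\tilde f(\mathcal X))\le\epsilon$.*

*Proof.* A nonzero linear functional of a submersion has no critical point, so its maximum over $\mathcal X$ is attained on $\partial\mathcal X$. The support functions of the two hulls therefore differ by at most $\epsilon$ on unit vectors. This proves the first claim. If $n=1$, both images are intervals and equal their hulls.

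Let $n=p$, and suppose $\operatorname{dist}(y,\tilde f(\mathcal X))>\epsilon$. The linear homotopy from $\tilde f$ to $f$ avoids $y$ on $\partial\mathcal X$. Both degrees are then zero, and (1) gives $y\notin f(\mathcal X)$. Exchanging the two maps finishes the proof. ∎

*Upper bounds.* Let $W$ be $\mathcal X$ or $\partial\mathcal X$, of dimension $d=p$ or $d=p-1$. It is a finite union of images of $[0,1]^d$ under smooth maps $\pi$: affine maps for a box, and polar coordinates for a ball. Split $[0,1]^d$ into cubes of side $s$, place a regular $k\times\dots\times k$ grid in each, and sample the images of the grid points. This uses $O(s^{-d})$ samples.

Let $\tilde f\in\mathcal F_k(L)$ be any map that agrees with the data. Then $(f-\tilde f)\circ\pi$ vanishes on the grids, and its $k$-th derivatives are $O(L)$. On each small cube, its Taylor polynomial of degree $k-1$ is thus $O(Ls^k)$ on the grid. By Lagrange interpolation, the same bound holds on the whole cube. Hence $\|f-\tilde f\|=O(Ls^k)$ on $W$.

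Choose $s\asymp(\epsilon/L)^{1/k}$ so that this error is at most $\epsilon$, and return $\tilde f(\mathcal X)$ or its hull. The choice $W=\mathcal X$ gives the exponent $p/k$ in all cases. The choice $W=\partial\mathcal X$, with Lemma 5, gives the exponent $(p-1)/k$ wherever it is claimed.

*Lower bounds.* Corollary 1(a) covers $M_{\rm set}$ for $1<n<p$. A standard bump argument gives the other cases.

Write $x=(x^1,\bar x)$, and let $f_0(x)=\eta\,(x^1,\dots,x^n)$. Take $\eta\in(0,L/2]$ so small that $\|f_0\|\le\epsilon/2$ on $\mathcal X$. Fix a smooth function $\phi$ supported in the unit ball of $\mathbb R^{p-1}$, with $\phi(0)=1$, and let $s=C(\epsilon/L)^{1/k}$. Choose $J\gtrsim s^{-(p-1)}$ points $\bar x_j$ in the projection of $\mathcal X$, at mutual distances greater than $2s$. Set
$$f_j(x)=f_0(x)+4\epsilon\,\phi\big((\bar x-\bar x_j)/s\big)\,e_1.$$

The first $n$ columns of $\mathrm df_j$ form a triangular matrix with diagonal entries $\eta$. For large $C$ and small $\epsilon/L$, we thus have $f_j\in\mathcal F_k(L)$. The perturbations have disjoint supports. Each moves both the reachable set and its hull by at least $3\epsilon$. Lemma 4 gives $M\ge J/3$. ∎

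### B.5 Proof of Proposition 1

(a) The component of the fiber through $x\in\mathcal X$ is closed and non-compact, hence unbounded. It is connected, so it meets $\partial\mathcal X$. If the first $n$ columns of $\mathrm df$ are independent, the last $p-n$ coordinates are local coordinates on every fiber. The last coordinate then has no maximum on any component, so no component is compact.

(b) Let $d(x)=\operatorname{dist}(x,\partial\mathcal X)$ for $x\in\mathcal X$. Suppose $\|y-f(x)\|\le\ell\,d(x)$, and solve $\dot q=\mathrm df(q)^{+}(y-f(x))$ with $q(0)=x$, where $+$ denotes the pseudo-inverse. The speed is at most $d(x)$ while $q\in\mathcal X$. So $q$ stays in $\mathcal X$ until time $1$, and $f(q(1))=y$. Thus
$$B(f(x),\ell\,d(x))\subseteq\mathcal Y.\tag{6}$$

Put $\varrho(x)=(\epsilon+\ell\,d(x))/L$. For each $s=2^m\epsilon/L$ with $m\ge0$, sample a maximal $s$-separated subset of the layer $\{x\in\mathcal X:s\le\varrho(x)<2s\}$. This layer lies within distance $2sL/\ell$ of $\partial\mathcal X$. By a volume comparison, it contributes $O((L/\ell)s^{1-p})$ samples. Since $p\ge2$, the sum over $m$ is $O((L/\ell)(L/\epsilon)^{p-1})$.

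Return $\hat{\mathcal Y}=\bigcup_iB(y_i,L\varrho(x_i))$. The balls $B(x_i,\varrho(x_i))$ cover $\mathcal X$, so $\mathcal Y\subseteq\hat{\mathcal Y}$. By (6), $\hat{\mathcal Y}\subseteq\mathcal Y\oplus B(0,\epsilon)$. ∎
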